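# On the Stability of Impulse Responses in Time-Varying VAR Models: Minimax Rates of Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Gao and Peng (2021) test whether the coefficients of a time-varying VAR are constant, and their test detects changes far below the estimation error. We determine how far this gain extends to the hypothesis that impulse responses are constant. We consider stable Gaussian VARs of fixed dimension, with $p\ge3$ lags and $s\ge2$ bounded derivatives. The shock is the last one under recursive short-run or long-run restrictions, and distance from the null is measured on the coefficients in $L^2$. If the null covers the normalized responses of all variables, the minimax separation rate is $T^{-2s/(4s+1)}$. If it leaves out two or more variables, the rate is exactly $(\log T/T)^{s/(2s+1)}/\log T$. If it leaves out one, the latter rate holds up to a factor $\log T$. Leaving out any variable therefore makes testing as hard as estimation, up to logarithms. The cause is an inequality hidden in the null: a certain matrix must have a real square root.

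**Keywords**: Time-Varying Impulse Response; Minimax Testing; Moment Matching

**JEL Classification**: C12, C14, C32

## 1 Introduction

Time-varying vector autoregressions (VARs) are a standard tool for asking whether the economy's response to monetary policy has changed (Primiceri, 2005; Sims and Zha, 2006). Yan, Gao and Peng (2021), henceforth YGP, develop a frequentist theory for coefficients that are smooth functions of time. Their estimator converges uniformly at the rate $h^2+\{\log T/(Th)\}^{1/2}$, which is at best $(\log T/T)^{2/5}$. Their test of constant coefficients has power against local alternatives of size $T^{-1/2}h^{-1/4}$. Balancing this size against the bias $h^2$ gives $T^{-4/9}$, the classical rate of nonparametric testing (Ingster and Suslina, 2003). Testing thus improves on estimation by a power of $T$.

That test concerns coefficients, whereas the economic question concerns responses. The coefficients can move while the response of inflation to a policy shock stays fixed at every horizon. Since YGP also supply a delta-method theory for impulse responses, one might expect a test of constant responses with the same gain. We show that, with three or more lags, the gain survives only when the null covers every variable in the system.

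Several strands of earlier work are related. Zhang and Wu (2012) and Truquet (2017) test constancy of coefficients in univariate models, and Bruns and Lütkepohl (2024) test for changes in responses across volatility regimes. Benkwitz, Lütkepohl and Neumann (2000) show that the delta method for impulse responses can degenerate. Drton (2009) shows that polynomial equalities can act locally as inequalities, as at a cusp. The fragility of real factorizations of matrix polynomials is classical (Gohberg, Lancaster and Rodman, 1986). We know of no earlier separation rate for the stability of impulse responses.

The closest minimax results concern explicit inequalities. Juditsky and Nemirovski (2002) and Blanchard, Carpentier and Gutzeit (2018) show that testing positivity is as hard as estimation, with bounds that agree up to logarithmic factors. We borrow their moment-matching priors. Our upper bound builds on polynomial approximation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011; Han, Jiao and Mukherjee, 2020). For smooth functions, that literature works at one resolution and obtains rates of the form $(T\log T)^{-s/(2s+1)}$. The sharp rate here is smaller, and we reach it by lowering the polynomial degree as the resolution increases.

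Our contributions are as follows. First, we construct VARs in which a constant response function amounts to the existence of a real matrix square root. The construction works under both of YGP's identification schemes and for every proper subset of the variables. Second, we give a test for the constancy of any polynomial function of the coefficients. Its rate matches our lower bound, including the logarithm, when two or more variables are left out. Third, these results settle the Gaussian version of YGP's empirical specification, a trivariate VAR(3). With two derivatives, the rate is $T^{-4/9}$ for the three responses jointly and $T^{-2/5}(\log T)^{-3/5}$ for the response of inflation alone.

Section 2 sets up the problem, Section 3 states the rates, and Section 4 presents the construction. Section 5 concludes. Appendix A proves the main results, and Appendix B contains the preliminary lemmas.

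Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|Y\|_q=(E\|Y\|^q)^{1/q}$, and $e_j$ is the $j$th unit vector. The letters $c$ and $C$ denote positive constants that do not depend on $T$ or on the parameter functions. A *cell* is one interval in a partition of $[0,1]$ into equal parts.

## 2 The Time-Varying VAR($p$) Model

We observe $x_{-p+1},\dots,x_T\in\mathbb R^d$ from

$$x_t=a(\tau_t)+\sum_{j=1}^pA_j(\tau_t)x_{t-j}+\eta_t,\qquad \tau_t=t/T. \tag{2.1}$$

We regard $A=[A_1,\dots,A_p]$ as a point of $\mathbb R^{n_0}$, where $n_0=d^2p$, and write $P_A(z)=I_d-\sum_jA_jz^j$. Fix $d\ge2$, $p\ge1$, an integer $s\ge2$, a number $\varrho_0\in(1/2,1)$ and a sufficiently large $L$.

**Assumption 1.**

1. The functions $a$, $A$ and $\Omega$ are $s$ times continuously differentiable on $[0,1]$. They and these derivatives have norm at most $L$.
2. For every $\tau$, the companion matrix $\Phi(\tau)$ of $A(\tau)$ has spectral radius at most $\varrho_0$, and $\Omega(\tau)\succeq L^{-1}I_d$.
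3. For $t\le0$ the process is the stationary VAR with the parameters of $\tau=0$.

**Assumption 2.** The errors $\eta_t$ are independent $N(0,\Omega(\tau_t))$.

Let $\Theta$ be the resulting class. Assumption 1 is a uniform version of YGP's conditions, which use two derivatives for estimation and three for testing. Gaussian errors satisfy their martingale conditions, so our lower bounds also apply under those conditions.

### 2.1 Impulse Responses

YGP factor $\Omega=\omega\omega^\top$. Their short-run restrictions make $\omega$ lower triangular, and their long-run restrictions make $P_A(1)^{-1}\omega$ lower triangular. Put $z_*=0$ in the first case and $z_*=1$ in the second. In both cases the impact vector $\omega e_d$ of the last shock is a multiple of $P_A(z_*)e_d$. In their application, this is the monetary policy shock.

We scale the shock to have a unit effect on variable $d$, on impact or in the long run respectively. The responses at date $\tau$ are then the coefficients of

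$$G_A(z)=P_A(z)^{-1}P_A(z_*)e_d=\sum_{j\ge0}g_j(A)z^j \tag{2.2}$$

at $A=A(\tau)$. Each $g_j$ is a polynomial in $A$.

Let $\mathcal I$ be a nonempty subset of $\{1,\dots,d\}$. Let $\mathcal V_{\mathcal I}$ be the family of nonempty level sets in $\mathbb R^{n_0}$ of the map $A\mapsto(e_i^\top G_A)_{i\in\mathcal I}$. Each $e_i^\top G_A$ is a ratio of polynomials of degree at most $dp$, so it is determined by the horizons $j\le2dp$. Hence $\mathcal V_{\mathcal I}$ consists of the level sets of a polynomial map.

### 2.2 The Testing Problem

For a nonempty closed set $V\subset\mathbb R^{n_0}$, define

$$D_V=\Big\{\int_0^1\operatorname{dist}(A(\tau),V)^2\,d\tau\Big\}^{1/2}.$$

Given a family $\mathcal V$ of such sets, we test, within $\Theta$,

$$\mathbb H_0:\ D_V=0\text{ for some }V\in\mathcal V\qquad\text{against}\qquad\mathbb H_1(\rho):\ D_V\ge\rho\text{ for all }V\in\mathcal V. \tag{2.3}$$

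For $\mathcal V=\mathcal V_{\mathcal I}$, the null says that the responses of the variables in $\mathcal I$ do not change over time. For the level sets of a selection matrix, it is YGP's null for the slope coefficients. As in their local alternatives, departures are measured on the coefficients.

The *risk* of a test is its largest type I error probability plus its largest type II error probability. Fix $\alpha\in(0,1)$. The *separation rate* $\rho_T(\mathcal V)$ is the infimum of those $\rho$ for which some test has risk at most $\alpha$.

## 3 Testing for Stable Responses

All results hold under Assumptions 1 and 2, for either identification scheme and for large $T$. We begin with the benchmark, whose proof follows classical lines.

**Theorem 3.1.** *For every family $\mathcal V$ of affine subspaces, $\rho_T(\mathcal V)\le CT^{-2s/(4s+1)}$. If $\mathcal I=\{1,\dots,d\}$, then*

$$\rho_T(\mathcal V_{\mathcal I})\asymp T^{-2s/(4s+1)}.$$

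The next theorem is the main lower bound. Put

$$r_T=(\log T/T)^{s/(2s+1)}.$$

For $s=2$, this is the best uniform rate in YGP's Theorem 2.1.

**Theorem 3.2.** *Suppose that $p\ge3$, or that $p=2$ and $d\in\mathcal I$. For some $c>0$, the smallest attainable risk in (2.3) with $\mathcal V=\mathcal V_{\mathcal I}$ tends to one in each of the following cases:*

1. *$|\mathcal I|\le d-2$ and $\rho=c\,r_T/\log T$;*
2. *$|\mathcal I|=d-1$ and $\rho=c\,r_T/(\log T)^2$.*

*This remains true if it is known that $a=0$ and $\Omega=I_d$.*

The first of these rates is the worst possible for any hypothesis of this type.

**Theorem 3.3.** *Let $\mathcal V$ consist of the nonempty level sets of any fixed polynomial map on $\mathbb R^{n_0}$. Then $\rho_T(\mathcal V)\le Cr_T/\log T$.*

Together, the three theorems give the exponent of $T$ for every choice of $\mathcal I$.

**Corollary 3.1.** *Let $p\ge3$. Up to constants, $\rho_T(\mathcal V_{\mathcal I})$ is as follows.*

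| Variables left out of $\mathcal I$ | Separation rate |
|---|---|
| none | $T^{-2s/(4s+1)}$ |
| one | between $r_T/(\log T)^2$ and $r_T/\log T$ |
| two or more | $r_T/\log T$ |

**Remark 3.1.** The way distance is measured matters. The upper bound in Theorem 3.1 also holds with $A(\tau)$ replaced by a polynomial in $A(\tau)$: compose the map $\mathcal R$ in the proof of Lemma B.2 with that polynomial. Variation of size $CT^{-2s/(4s+1)}$ in finitely many responses is therefore detectable. In the alternatives behind Theorem 3.2, the responses move very little, but removing that movement requires a much larger change in the coefficients. The distance alone does not produce the slow rate, since all three rows of the table use the same one.

## 4 The Least Favourable Models

Assume the conditions of Theorem 3.2, and let $k=\min\{2,d-|\mathcal I|\}$. Choose $i\in\mathcal I$ and a set $H$ of $k$ variables outside $\mathcal I$, with $i=d$ if $d\in\mathcal I$ and with $d\in H$ otherwise. We call the variables in $H\cup\{i\}$ *active*.

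Let $\varepsilon$ be a scalar, let $X$ and $S$ be real $k\times k$ matrices, and let $e$ be the first unit vector of $\mathbb R^k$. For a complex variable $w$, put $\ell=1-w/2$ and

$$\Delta=\ell^2I_k-w^2X,\qquad \beta=\varepsilon w(\ell I_k-wS)e,\qquad \gamma^\top=\varepsilon w\,e^\top(\ell I_k+wS). \tag{4.1}$$

Let $Q(w)$ be the $d\times d$ matrix that agrees with $I_d$ outside the active block and whose active block is

$$Z_1\begin{pmatrix}\Delta&\beta\\ \gamma^\top&\nu\end{pmatrix}Z_2, \tag{4.2}$$

with the following conventions.

*Case 1: $i=d$.* Rows and columns are ordered as $(H,d)$. We take $\nu=1$ and $Z_1=Z_2=I_{k+1}$.

*Case 2: $d\in H$.* Rows are ordered as $(i,H\setminus\{d\},d)$ and columns as $(d,H\setminus\{d\},i)$. We take

$$\nu=-\frac{\ell^2}{w}-\varepsilon,\qquad Z_1=\begin{pmatrix}I_k&0\\ e^\top/w&1\end{pmatrix},\qquad Z_2=\begin{pmatrix}I_k+(w-1)ee^\top&e\\0&1\end{pmatrix}.$$

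Multiply out Case 2 for $k=2$, and order both rows and columns as $(i,H\setminus\{d\},d)$. The active block becomes

$$\begin{pmatrix}\Delta_{11}+\beta_1&\Delta_{12}&w\Delta_{11}\\ \Delta_{21}+\beta_2&\Delta_{22}&w\Delta_{21}\\ \gamma_1-w(X_{11}+\varepsilon/2+\varepsilon S_{11})&\gamma_2-wX_{12}&\Delta_{11}+w\gamma_1\end{pmatrix}. \tag{4.3}$$

For $k=1$, delete the middle row and column. Thus $Q(0)=I_d$, and $Q$ is a polynomial of degree at most two in Case 1 and at most three in Case 2. We define the VAR coefficients $\mathcal A=\mathcal A(\varepsilon,X,S)$ by

$$P_{\mathcal A}(z)=Q(-z_*)^{-1}Q(z-z_*). \tag{4.4}$$

Finally, let $X_-=-1$ if $k=1$, and $X_-=\operatorname{diag}(-1,1)$ if $k=2$.

**Proposition 4.1.** *Near the origin, $\mathcal A$ is a smooth function of $(\varepsilon,X,\varepsilon S)$. The companion matrix of $\mathcal A(0,0,0)$ has spectral radius at most $1/2$. Moreover, there is $c_1>0$ such that the following hold for all small $\varepsilon>0$.*

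1. *The points $\mathcal A(\varepsilon,S^2,S)$, for small $S$, all lie in one set of $\mathcal V_{\mathcal I}$.*
2. *If $0<y\le\varepsilon$, every set of $\mathcal V_{\mathcal I}$ is at distance at least $c_1y$ from one of the points $\mathcal A(\varepsilon,yX_-,0)$ and $\mathcal A(\varepsilon,0,0)$.*

For example, read (4.3) as the lag polynomial of a VAR(3) in inflation, unemployment and the interest rate, under short-run restrictions. Whenever $X=S^2$, the response of inflation has the generating function

$$-\frac{z}{(1-z/2)^2+\varepsilon z+\varepsilon^2z^3},$$

however $S$ moves over time.

We will take $\varepsilon$ and $X$ of order at most $r_T$. The root $S$ enters the coefficients only through $\varepsilon S=O(r_T^{3/2})=o(T^{-1/2})$, so the data cannot reveal it. In effect, the null says only that $X(\tau)$ has a real square root.

For $k=1$, this restricts $X$ to a half-line. For $k=2$, it removes a short interval from the middle of a line of matrices. Polynomials of degree $K$ resolve distances $K^{-2}$ at the end of an interval, but only $K^{-1}$ in the middle. With $K\asymp\log T$, this accounts for the two logarithmic factors in Theorem 3.2.

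## 5 Conclusions and Discussion

In Gaussian time-varying VARs with at least three lags, the polynomial advantage of testing over estimation extends from coefficients to impulse responses only if all variables are tested jointly. When two or more are left out, the best test improves on the uniform estimation rate by exactly a factor of order $\log T$.

We have not determined the power of the logarithm when exactly one variable is left out. Nor have we classified the models with one lag, or those with two lags and $d\notin\mathcal I$. Our tests use the constants that define $\Theta$. They serve to establish the rates and are not proposed for routine use.

## Appendix A

### A.1 Notation

Fix a smooth function $\psi:\mathbb R\to[0,1]$ that equals one on $[3/8,5/8]$ and vanishes outside $[1/4,3/4]$. For a partition into $m$ cells, put $\psi_l(\tau)=\psi(m\tau-l+1)$, $l=1,\dots,m$. Let $x_t^*=(x_t^\top,\dots,x_{t-p+1}^\top)^\top$.

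In the upper bounds we write $\theta(\tau)$ for $A(\tau)$ viewed as a vector. We treat the statistics of Lemma B.2 as independent, which changes the risk by $o(1)$.

### A.2 Proofs of the Main Results

**Proof of Proposition 4.1.** The polynomial $Q$ is affine in $(\varepsilon,X,\varepsilon S)$, and at the origin $\det Q$ is a power of $\ell$. Hence (4.4) is well defined and smooth near the origin. At the origin, $\det P_{\mathcal A}$ vanishes only at $z=2+z_*$, which gives the spectral radius.

(1). By (2.2) and (4.4), $G_{\mathcal A}(z_*+w)=Q(w)^{-1}e_d$. Inactive variables have zero response.

In (4.2), row $d$ and column $i$ come last. The last column of $Z_1$ and the last row of $Z_2$ are those of the identity. Therefore

$$e_i^\top Q(w)^{-1}e_d=(\nu-\gamma^\top\Delta^{-1}\beta)^{-1}.$$

If $X=S^2$, then $\Delta=(\ell I_k-wS)(\ell I_k+wS)$, and so $\gamma^\top\Delta^{-1}\beta=\varepsilon^2w^2$. This does not depend on $S$.

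(2). In this part, $C$ and the constants in $O(\cdot)$ do not depend on $c_1$, $\varepsilon$ or $y$. Let $A'$ be within $c_1y$ of $\mathcal A(\varepsilon,X,0)$, where $X\in\{yX_-,0\}$. The polynomial

$$Q'(w)=P_{A'}(z_*)^{-1}P_{A'}(z_*+w)$$

has real coefficients within $Cc_1y$ of those of $Q$, and $G_{A'}(z_*+w)=Q'(w)^{-1}e_d$.

Use the variable $u=1/w-1/2$ on the disc $|u|\le1/4$, so that $\ell=wu$. Take the Schur complement in $Q'$ of the inactive block, which equals $I+O(c_1y)$. Order its rows and columns as in (4.2). Then multiply by $w^{-2}Z_1^{-1}$ on the left and by $Z_2^{-1}$ on the right. The result is

$$W(u)=\begin{pmatrix}u^2I_k-X&\varepsilon ue\\ \varepsilon ue^\top&\nu/w^2\end{pmatrix}+E(u), \tag{A.1}$$

where $E$ is analytic, real for real $u$, and bounded by $Cc_1y$. If $B(u)$ is the leading $k\times k$ block of $W(u)$, Cramer's rule gives

$$e_i^\top G_{A'}(z_*+w)=w^{-2}\det B(u)/\det W(u). \tag{A.2}$$

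Suppose that the claim fails. Then two such points $A'$, one for each value of $X$, have the same response. Write $(W,B)$ for the matrices belonging to $X=yX_-$, and $(W_0,B_0)$ for those belonging to $X=0$. By (A.2),

$$\det B\,\det W_0=\det B_0\,\det W. \tag{A.3}$$

We find a point at which only the left side vanishes.

For $|u|\le2\sqrt y$,

$$\det B(u)=\det(u^2I_k-yX_-)+O(c_1y^k).$$

For small $c_1$, Rouché's theorem gives a zero $u_0$ of $\det B$ with $|u_0-\mathrm i\sqrt y|<\sqrt y/4$. In particular, $\operatorname{Im}u_0\ge3\sqrt y/4$ and $\operatorname{Re}u_0^2<0$. The matrix $B_0(u_0)=u_0^2I_k+O(c_1y)$ is invertible. It remains to show that $\det W(u_0)\ne0$.

Since $E(0)$ is real, Cauchy's estimate shows that the entries of $E(u_0)$ satisfy

$$|E_{ab}|\le Cc_1y,\qquad|\operatorname{Im}E_{ab}|\le Cc_1y^{3/2}. \tag{A.4}$$

Let $k=2$. Then $|B_{22}(u_0)|\ge y/2$. Hence $B(u_0)$ has rank one and has a left null vector $(1,\mu)$ with $|\mu|\le Cc_1$. The equations for this vector are

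$$u_0^2+y+E_{11}+\mu E_{21}=0,\qquad E_{12}+\mu(u_0^2-y+E_{22})=0.$$

Eliminating $u_0^2$ gives

$$2y\mu=E_{12}+\mu(E_{22}-E_{11})-\mu^2E_{21}.$$

Taking imaginary parts and using (A.4), we obtain

$$2y|\operatorname{Im}\mu|\le Cc_1y^{3/2}+Cc_1y|\operatorname{Im}\mu|.$$

Thus $|\operatorname{Im}\mu|\le\sqrt y$ for small $c_1$. The product of $(1,\mu)$ with the upper right block of $W(u_0)$ is then nonzero, because

$$\operatorname{Im}(\varepsilon u_0+E_{13}+\mu E_{23})\ge\tfrac34\varepsilon\sqrt y-Cc_1y^{3/2}>0.$$

For $k=1$, the same inequality holds with $\varepsilon u_0+E_{12}$ inside the imaginary part.

The first matrix in (A.1) is symmetric. The same argument therefore shows that the lower left block of $W(u_0)$ does not annihilate the right null vector of $B(u_0)$.

Since $\det B(u_0)=0$, the number $-\det W(u_0)$ is the product of the lower left block, $\operatorname{adj}B(u_0)$ and the upper right block. The adjugate is a nonzero multiple of the outer product of the right and left null vectors. Hence $\det W(u_0)\ne0$, which contradicts (A.3). ∎

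**Proof of Theorem 3.1.** Let $m=\lceil T^{2/(4s+1)}\rceil$ and $\rho=m^{-s}$.

*Upper bound.* Apply Lemma B.2 with $M=2$. Write $\widehat\theta^b_{[m]}=\theta^b+\zeta^b$, where $\theta^b$ is the mean. Then $\sup_\tau\|\theta^b-\theta\|\le C\rho$. The errors $\zeta^b$ are centred and independent across $b$ and across cells, and $E\int_I\|\zeta^b\|^2\le C/T$ on each cell $I$. For any nonrandom $f$ of unit $L^2$ norm, it follows that

$$E\Big(\int f^\top\zeta^b\Big)^2\le\frac CT\le C\rho^2,\qquad E\Big\|\int\zeta^1\zeta^{2\top}\Big\|^2\le\frac{Cm}{T^2}\le C\rho^4. \tag{A.5}$$

For an affine subspace $V$, write $\operatorname{dist}(x,V)=\|\Pi(x-v)\|$, where $v\in V$ and $\Pi$ is an orthogonal projection. Define

$$U_V=\int_0^1(\widehat\theta^1_{[m]}-v)^\top\Pi(\widehat\theta^2_{[m]}-v)\,d\tau.$$

As $V$ varies, $\Pi(\theta^b-v)$ stays in a fixed linear space of functions of dimension at most $n_0^2+n_0$. Apply (A.5) to an orthonormal basis of this space and expand $U_V$. With probability at least $1-\alpha/4$, simultaneously for all $V$,

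$$|U_V-D_V^2|\le C_\alpha\rho(D_V+\rho).$$

Accept the null if $U_V\le C_\alpha\rho^2$ for some $V\in\mathcal V$. On the above event, a true null is accepted, and acceptance implies $D_V\le C\rho$ for some $V$.

If $\mathcal I=\{1,\dots,d\}$, the level set of a given function $G$ is

$$\{A:P_A(z)G(z)=P_A(z_*)e_d\text{ identically in }z\}.$$

This set is affine, so the upper bound applies.

*Lower bound.* Take $a=0$ and $\Omega=I_d$. Compare $A\equiv0$ with

$$A_1(\tau)=c_0\rho\sum_l\xi_l\psi_l(\tau)e_1e_d^\top,\qquad A_2=\dots=A_p=0,$$

where the $\xi_l$ are independent random signs. These models lie in $\Theta$ for small $c_0$.

If $z_*=0$, the linear function $e_1^\top g_1(A)=(A_1)_{1d}$ is constant on each level set. If $z_*=1$, the same is true of $e_1^\top g_0(A)=-\sum_j(A_j)_{1d}$. Hence the alternatives satisfy $D_V\ge cc_0\rho$ for all $V$.

Condition on the initial values and on variables $2,\dots,d$, whose joint law is the same in all these models. The likelihood ratio of the mixture then has second moment $\prod_l\cosh v_l$, where

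$$v_l=c_0^2\rho^2\sum_t\psi_l(\tau_t)^2x_{d,t-1}^2.$$

The Kullback–Leibler divergence is therefore at most

$$\tfrac12\sum_lEv_l^2\le Cc_0^4\rho^4T^2/m\le Cc_0^4.$$

For small $c_0$, Pinsker's inequality shows that every test has risk above $\alpha$. ∎

**Proof of Theorem 3.2.** Take $a=0$, $\Omega=I_d$ and

$$m=\lceil(T/\log T)^{1/(2s+1)}\rceil,\qquad r=c_0m^{-s},\qquad K=\lceil C_0\log T\rceil,$$

where $c_0\le1$ is small and $C_0$ is large. Let $\pi_0$ and $\pi_1$ be the measures of Lemma B.3.

*Step 1: the priors.* If $k=1$, let $\xi$ have law $\pi_0$ under the null and $\pi_1$ under the alternative. Put $\lambda=1/(4K^2)$ and $X(\xi)=\xi-\lambda$. Under the null, $S(\xi)=X(\xi)^{1/2}$ is real and bounded.

If $k=2$, let $\xi^2$ have these laws, and give $\xi$ an independent random sign. Put

$$\lambda=\frac1{4K},\qquad X(\xi)=\begin{pmatrix}-\lambda&\xi\\-\xi&\lambda\end{pmatrix}.$$

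Under the null, $|\xi|\ge2\lambda$. With $\sigma=(\xi^2-\lambda^2)^{1/2}$, we have $X(\xi)^2=-\sigma^2I_2$ and $\|X(\xi)\|\le C\sigma$. Hence

$$S(\xi)=\{X(\xi)+\sigma I_2\}/\sqrt{2\sigma}$$

is a bounded real square root of $X(\xi)$.

In both cases $|\xi|\le1$, the two laws of $\xi$ share their first $K$ moments, and $X(0)=\lambda X_-$. Draw $\xi_1,\dots,\xi_m$ independently. On cell $l$, define the null and alternative paths by

$$A^0(\tau)=\mathcal A\big(r,\ r\psi_l^2X(\xi_l),\ \sqrt r\,\psi_lS(\xi_l)\big),\qquad A^1(\tau)=\mathcal A\big(r,\ r\psi_l^2X(\xi_l),\ 0\big).$$

Both paths stay within $Cr$ of $\mathcal A(0,0,0)$. Their derivatives of orders $1,\dots,s$ are bounded by $Crm^s=Cc_0$. They therefore lie in $\Theta$. By Proposition 4.1(1), $A^0$ satisfies $\mathbb H_0$.

*Step 2: separation.* Under the alternative, at least $m/4$ of the $\xi_l$ vanish with probability tending to one. On that event, $A^1$ equals $\mathcal A(r,r\lambda X_-,0)$ on a set of measure at least $1/16$. It equals $\mathcal A(r,0,0)$ on a set of measure at least $1/2$. Proposition 4.1(2) gives

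$$D_V\ge c_1r\lambda/4\qquad\text{for all }V\in\mathcal V_{\mathcal I}. \tag{A.6}$$

This has the order stated in the theorem.

*Step 3: removing the square root.* Let $\bar A$ be obtained from $A^1$ by replacing $X\mapsto\mathcal A(r,X,0)$ with its linearization at $X=0$. For the same $\xi_1,\dots,\xi_m$, both $A^0$ and $A^1$ are within $Cr^{3/2}$ of $\bar A$.

All these paths equal $\mathcal A(r,0,0)$ at $\tau=0$, so the initial values have a common law. By Lemma B.1, the Kullback–Leibler divergence between the model with path $A^b$ and the model with path $\bar A$ is

$$\frac12\sum_{t=1}^TE\big\|\{A^b(\tau_t)-\bar A(\tau_t)\}x^*_{t-1}\big\|^2\le CTr^3\to0,\qquad b=0,1.$$

The limit holds because $s\ge2$. It therefore suffices to compare the two mixtures generated by $\bar A$.

*Step 4: matching moments.* On cell $l$, the path $\bar A$ is affine in $\xi_l$, with a slope of norm at most $Cr$. Fix the other coordinates of $(\xi_1,\dots,\xi_m)$, and let $f_\zeta$ be the joint density of the sample when $\xi_l=\zeta$. The Gaussian formula extends $f_\zeta$ to an entire function of $\zeta$. For $|\zeta|\le2$,

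$$|f_\zeta|\le f_{\operatorname{Re}\zeta}\exp\Big(Cr^2\sum_{\tau_t\in\text{cell }l}\|x^*_{t-1}\|^2\Big).$$

Under $f_{\operatorname{Re}\zeta}$, the vectors in this sum form a centred Gaussian vector of dimension at most $CT/m$. Its covariance matrix has bounded eigenvalues by Lemma B.1. Since $r\to0$,

$$\int|f_\zeta|\le\exp(Cr^2T/m)\le T^{C},$$

where $C$ does not depend on $C_0$.

By Cauchy's formula, the $j$th Taylor coefficient of $f_\zeta$ at zero has $L^1$ norm at most $2^{-j}T^C$. The terms with $j\le K$ have the same average under the two priors. Changing the prior of $\xi_l$ thus changes the mixture by at most $2^{1-K}T^C$ in $L^1$.

Changing the $m$ priors one at a time gives a total of at most $m2^{1-K}T^C$, which tends to zero for large $C_0$. Together with Step 3 and (A.6), this shows that every test has risk at least $1-o(1)$. ∎

**Proof of Theorem 3.3.** Put

$$\Lambda=\lceil\log T\rceil,\qquad m=\lceil(T/\Lambda)^{1/(2s+1)}\rceil,\qquad R=m^{-s},\qquad K=\lfloor c_0\Lambda\rfloor,\qquad\rho=R/K.$$

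The small constant $c_0$ is chosen last. Note that $\rho\asymp r_T/\log T$.

Let $v_*$ be the least integer with $4^{v_*}\ge K$. Apply Lemma B.2 with $M=2\Lambda$. For $0\le v\le v_*$, abbreviate $\theta_v=\theta_{[2^vm]}$ and $\widehat\theta^b_v=\widehat\theta^b_{[2^vm]}$. With $\kappa=1/(4s+2)$, we have, uniformly in $\tau$,

$$\|\theta_v-\theta\|\le CR4^{-v},\qquad\|E\widehat\theta_v^b-\theta_v\|\le\rho T^{-\kappa+o(1)},\qquad\|\widehat\theta_v^b-\theta_v\|_q\le C_qR2^{v/2}. \tag{A.7}$$

*Step 1: a pilot estimator.* At $s$ equally spaced points in each of the $m$ cells, take the coordinatewise median of $\widehat\theta_0^1,\dots,\widehat\theta_0^\Lambda$. This is the median device of Nemirovsky and Yudin (1983).

By Chebyshev's inequality, each replicate is within $CR$ of $\theta$ with probability at least $1-e^{-4}$. A given median therefore misses by more than $CR$ with probability at most $2^\Lambda e^{-2\Lambda}\le1/T$.

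Let $\widetilde\theta$ interpolate the medians by a polynomial of degree $s-1$ on each cell. With probability tending to one,

$$\sup_\tau\|\widetilde\theta(\tau)-\theta(\tau)\|\le C_1R.$$

From now on we condition on a pilot with this property.

*Step 2: a finite family of sets.* Let $\mathcal G$ be the set of points of $T^{-1}\mathbb Z^{n_0}$ with norm at most $L+1$. For $V\in\mathcal V$, put

$$V^\circ=\{x\in\mathcal G:\operatorname{dist}(x,V)\le\sqrt{n_0}/T\},$$

and discard empty sets. Then $D_V\le D_{V^\circ}+\sqrt{n_0}/T$. If $\theta(\tau)\in V$, then $\operatorname{dist}(\theta(\tau),V^\circ)\le\sqrt{n_0}/T$.

There are at most $T^{C_2}$ distinct sets $V^\circ$. To see this, let $g$ be the polynomial map that defines $\mathcal V$. By the Tarski–Seidenberg theorem, the condition

$$\text{there is }A\text{ with }g(A)=y\text{ and }\|A-x\|\le\epsilon$$

is determined by the signs of a fixed finite list of polynomials in $(x,\epsilon,y)$. Substituting the grid points and $\epsilon=\sqrt{n_0}/T$ gives $O(T^{n_0})$ polynomials in $y$ of bounded degree. Any $n$ polynomials of bounded degree in $j$ variables have $O(n^j)$ sign patterns, for fixed $j$. Both facts are in Basu, Pollack and Roy (2006).

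*Step 3: smoothing the distance.* Let $\mathcal B$ be the space of bounded continuous functions on $\mathbb R^{n_0}$ whose Fourier transform is supported in the ball of radius $1/\rho$, with the supremum norm. By Bernstein's inequality, the directional derivative $\partial_\delta$ acts on $\mathcal B$ with operator norm at most $\|\delta\|/\rho$. Its exponential is translation by $\delta$, which has norm one.

Fix a Schwartz probability density $\varphi$ whose Fourier transform is supported in the unit ball. For each $V^\circ$, define

$$f(x)=\min\{\operatorname{dist}(x,V^\circ),3C_1R\},\qquad F(x)=\int f(x+\rho y)^2\varphi(y)\,dy.$$

Then $F\in\mathcal B$ and $\sup F\le CK^2\rho^2$. Since $f$ is 1-Lipschitz, Minkowski's inequality gives $|\sqrt F-f|\le C\rho$. Also, $\|\theta_{v_*}-\theta\|\le C\rho$ by (A.7). Hence

$$\bigg|\Big\{\int_0^1F(\theta_{v_*})\Big\}^{1/2}-\Big\{\int_0^1f(\theta)^2\Big\}^{1/2}\bigg|\le C\rho. \tag{A.8}$$

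*Step 4: the statistic.* Fix $\tau$. Put $\delta_0=\theta_0-\widetilde\theta$, and $\delta_v=\theta_v-\theta_{v-1}$ for $v\ge1$. Then

$$\theta_{v_*}=\widetilde\theta+\sum_v\delta_v,\qquad\|\delta_v\|/\rho\le C_3K4^{-v},$$

where $C_3\ge1$ does not depend on $c_0$. At resolution $v$ we use the degree

$$J_v=\lceil \mathrm e^2C_3K2^{-v}\rceil.$$

We have $J_v\ge\sqrt K$ for all $v\le v_*$, and $\sum_vJ_v\le\Lambda$ for small $c_0$.

We can therefore assign a separate unused replicate to each pair $(v,b)$ with $1\le b\le J_v$. Let $\widehat\delta_{v,b}$ be the estimate of $\delta_v$ formed from the fits of that replicate. Define

$$\mathcal E_v=\sum_{j=0}^{J_v}\frac1{j!}\prod_{b=1}^j\partial_{\widehat\delta_{v,b}},\qquad\widehat F(\tau)=\Big(\prod_{v=0}^{v_*}\mathcal E_v\,F\Big)\big(\widetilde\theta(\tau)\big),\qquad U_{V^\circ}=\int_0^1\widehat F(\tau)\,d\tau.$$

*Step 5: the bias.* Since $\|\delta_v\|/\rho\le J_v/\mathrm e^2$, the terms of $\exp(\partial_{\delta_v})$ beyond degree $J_v$ have total norm at most $\sum_{j>J_v}\mathrm e^{-j}\le \mathrm e^{-\sqrt K}$. Independence and the second bound in (A.7) then give

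$$\|E\mathcal E_v-\exp(\partial_{\delta_v})\|_{\rm op}\le \mathrm e^{-\sqrt K}+\mathrm e^{C_3K}T^{-\kappa+o(1)}.$$

For small $c_0$, the sum of these bounds over $v$ is $o(K^{-2})$. The operators $\mathcal E_v$ are independent, and translations have norm one. Consequently,

$$\Big|EU_{V^\circ}-\int_0^1F(\theta_{v_*})\Big|=o(K^{-2})\sup F=o(\rho^2). \tag{A.9}$$

*Step 6: the fluctuations.* Fix $q\ge2$ with $q\kappa/2>C_2$. By (A.7), $\|\widehat\delta_{v,b}\|_q/\rho\le C_qK2^{v/2}$. For $x\ge0$ and $y\ge1$,

$$\sum_{j\le J}x^j/j!\le y^J\mathrm e^{x/y}.$$

Taking $y=4^v$ and using independence, we obtain

$$\big\|\,\|\mathcal E_v\|_{\rm op}\big\|_q\le\exp\big(vJ_v\log4+C_qK2^{-3v/2}\big).$$

The exponents sum to at most $C_q'K$, because $J_v$ decreases geometrically. Thus $\|\widehat F(\tau)\|_q\le CK^2\rho^2\mathrm e^{C_q'K}$.

The integrals of $\widehat F$ over the $m$ coarsest cells are independent. For small $c_0$, the Marcinkiewicz–Zygmund inequality gives

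$$\|U_{V^\circ}-EU_{V^\circ}\|_q\le C_qm^{-1/2}K^2\rho^2\mathrm e^{C_q'K}\le\rho^2T^{-\kappa/2}.$$

Combine this with Markov's inequality, Step 2 and (A.9). With probability tending to one,

$$\Big|U_{V^\circ}-\int_0^1F(\theta_{v_*})\Big|\le2\rho^2\qquad\text{for all }V^\circ. \tag{A.10}$$

*Step 7: the test.* Accept the null if some $V^\circ$ satisfies both

$$\sup_\tau\operatorname{dist}(\widetilde\theta(\tau),V^\circ)\le2C_1R\qquad\text{and}\qquad U_{V^\circ}\le C_4\rho^2.$$

Suppose that (A.10) holds. Under the null, the set derived from the true level set meets both conditions for large $C_4$, by (A.8).

Conversely, suppose that some $V^\circ$ meets both conditions. The first implies that $f(\theta(\tau))=\operatorname{dist}(\theta(\tau),V^\circ)$ for all $\tau$. The second, with (A.8) and (A.10), then gives $D_{V^\circ}\le C\rho$, and hence $D_V\le C\rho$. All bounds are uniform over $\Theta$, which completes the proof. ∎

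## Appendix B

### B.1 Preliminary Lemmas

Let $v_t=(x_t^\top,x_{t-1}^{*\top},1)^\top$. Let $\Gamma(\tau)$ be its second-moment matrix in the stationary VAR with the parameters of date $\tau$. The first lemma is a uniform form of YGP's Proposition 2.1.

**Lemma B.1.** *There is $\varrho<1$ such that, uniformly over $\Theta$ and for large $T$, a product of $j$ consecutive companion matrices has norm at most $C\varrho^j$, and*

$$\|Ex_t\|\le C,\qquad\|\operatorname{Cov}(x_t,x_{t-j})\|\le C\varrho^j,\qquad\|Ev_tv_t^\top-\Gamma(\tau_t)\|\le C/T.$$

*All bounds but the last also hold for arbitrary slope coefficients in a small neighbourhood of a fixed stable value.*

**Lemma B.2.** *Let $2\le M\le2\lceil\log T\rceil$, and let $N\in[\sqrt T/2,\sqrt T]$ be a multiple of $M$. The following hold uniformly over $\Theta$, for every fixed $q\ge2$.*

1. *There are statistics $Y_1,\dots,Y_N$ with*

$$\|EY_l-\theta(l/N)\|\le C/N,\qquad\|Y_l-EY_l\|_q\le C_qN^{-1/2}.$$

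   *Their joint law is within total variation $o(1)$ of the product of their marginal laws.*

2. *For $1\le b\le M$, let replicate $b$ consist of the responses $Y_{(j-1)M+b}$ at the design points $jM/N$. For $m\le T^{1/4}$, let $\widehat\theta^b_{[m]}$ be its least squares fit by a polynomial of degree $s-1$ on each of $m$ cells. Let $\theta_{[m]}$ be the same fit to the values $\theta(jM/N)$. Under the product law, at every $\tau$,*

$$\|\theta_{[m]}-\theta\|\le Cm^{-s},\qquad\|E\widehat\theta^b_{[m]}-\theta_{[m]}\|\le\frac{CM}{\sqrt T},\qquad\|\widehat\theta^b_{[m]}-E\widehat\theta^b_{[m]}\|_q\le C_q\sqrt{\frac{Mm}T}.$$

The last lemma is a version of the construction used by Juditsky and Nemirovski (2002) and by Blanchard, Carpentier and Gutzeit (2018).

**Lemma B.3.** *For every integer $K\ge1$ there are probability measures $\pi_0$ on $[1/(4K^2),1]$ and $\pi_1$ on $[0,1]$ that share their first $K$ moments and satisfy $\pi_1(\{0\})\ge1/2$.*

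### B.2 Proofs of the Preliminary Lemmas

**Proof of Lemma B.1.** The admissible companion matrices form a compact set, so their resolvents are uniformly bounded on the circle of radius $(1+\varrho_0)/2$. Hence there is $n_1$ with $\|\Phi^{n_1}\|\le1/4$ for all of them.

A product of $n_1$ consecutive companion matrices differs from such a power by $O(1/T)$, and so has norm at most $1/2$. A similar perturbation argument applies near a fixed stable value. This gives the geometric bound. The bounds on means and covariances follow from the moving average representation.

For the last bound, freeze the parameters at $\tau_t$ and drive the stationary model with the same standardized errors. The difference of the two state vectors obeys the time-varying companion recursion. Its forcing term at time $t-j$ has $L^2$ norm $O(j/T)$. The differences at times $t$ and $t-1$ are therefore $O(1/T)$ in $L^2$. ∎

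**Proof of Lemma B.2.** (1). Divide the sample into the $N$ segments $((l-1)T/N,lT/N]$. Let $\widehat\Gamma_l$ be the average of $v_tv_t^\top$ over the last $n=\lfloor T/(2N)\rfloor$ dates of segment $l$. Note that $n\asymp N$.

By Lemma B.1, $\|E\widehat\Gamma_l-\Gamma(l/N)\|\le C/N$, and the entries of $\widehat\Gamma_l$ have variance at most $C/n$. These entries are quadratic polynomials in Gaussian variables, so their centred $L^q$ norms are at most $C_qn^{-1/2}$.

The possible values of $\Gamma(\tau)$ lie in a compact set of positive definite matrices. Near this set, the slope coefficients in the regression of $x_t$ on $(x^*_{t-1},1)$ are a smooth function of $\Gamma$. Multiplying by a cutoff gives a smooth, compactly supported map $\mathcal R$ with $\mathcal R(\Gamma(\tau))=\theta(\tau)$. Put $Y_l=\mathcal R(\widehat\Gamma_l)$. A second-order Taylor expansion bounds the bias, and the Lipschitz property bounds the centred moments.

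Now condition on the data up to the end of segment $l-1$. The state just before the $n$ retained dates of segment $l$ is Gaussian with a nonrandom covariance matrix. The last $p$ innovations make this matrix at least $cI$. The conditional mean depends on the earlier state through a matrix of norm at most $C\varrho^n$.

The conditional law of $Y_l$ is thus within expected total variation $C\varrho^n$ of its marginal law. Summing over $l$ gives $CN\varrho^n=o(1)$.

(2). Each cell contains $n'\asymp N/(Mm)$ equally spaced design points, and $n'\to\infty$. At any $\tau$, the fit is a weighted sum with weights $O(1/n')$, and it reproduces polynomials of degree $s-1$.

Taylor's theorem gives the first bound. The second follows from $\|EY_{(j-1)M+b}-\theta(jM/N)\|\le CM/N$. The Marcinkiewicz–Zygmund inequality bounds the third quantity by $C_q(Nn')^{-1/2}$, which has the stated order. ∎

**Proof of Lemma B.3.** Let $\lambda=1/(4K^2)$, and transplant the Chebyshev polynomial $\mathsf T_K$ to $[\lambda,1]$. Let $x_0,\dots,x_K$ be the points at which it equals $\pm1$. Lagrange interpolation gives weights $w_j$ such that $f(0)=\sum_jw_jf(x_j)$ for every polynomial $f$ of degree at most $K$.

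The weights sum to one and alternate in sign. Therefore

$$\sum_j|w_j|=\mathsf T_K\Big(\frac{1+\lambda}{1-\lambda}\Big)\le\Big(\frac{2K+1}{2K-1}\Big)^K\le3.$$

The measures $\sum_jw_j^+\delta_{x_j}$ and $\delta_0+\sum_jw_j^-\delta_{x_j}$ have the same moments up to order $K$. Their common mass is at most two. Normalizing them gives $\pi_0$ and $\pi_1$. ∎
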